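\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3truecm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[A short proof of concentration in random potentials]
{A short proof of concentration for the simple random walk in i.i.d.\ nonnegative potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of Kubota's two concentration inequalities for the cost of traveling
from $0$ to $x$ for the simple random walk on $\Z^d$ in an i.i.d.\ nonnegative potential.
On the scale $\|x\|_1^{1/2}$, the lower tail has a Gaussian bound if the potential has a second moment,
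and the upper tail has an exponential bound if it has an exponential moment.
Both follow from one supermartingale, in which the potential is rescaled at the sites not yet revealed.
The proof needs no strict positivity of the potential in dimension two.
Under an exponential moment it also gives a Gaussian bound for upper deviations of size up to $\|x\|_1$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Fix $d\geq1$. Under $P^y$, with expectation $E^y$, let $(S_k)_{k\geq0}$ be the simple random walk on $\Z^d$
with $S_0=y$, and put $H(z):=\inf\{k\geq0;\,S_k=z\}$.
A potential is an element $\omega$ of $\Omega:=[0,\infty)^{\Z^d}$.
The travel cost from $0$ to $x$ in the potential $\omega$ is $a(0,x,\omega):=-\log e(0,x,\omega)$, where
\begin{align*}
 e(0,x,\omega):=E^0[W_\omega],\qquad
 W_\omega:=\exp\Biggl\{-\sum_{k=0}^{H(x)-1}\omega(S_k)\Biggr\}\one_{\{H(x)<\infty\}}.
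\end{align*}
Under $\P$, with expectation $\E$, the values $\omega(y)$ are i.i.d., and we assume throughout that
$\P(\omega(0)>0)>0$. We write $a(0,x)$ for the resulting random variable.

The cost is nonnegative and nondecreasing in $\omega$.
Forcing the walk along one shortest path to $x$ bounds it by the sum of $\log(2d)+\omega(y)$
over the $\|x\|_1$ sites $y$ that precede $x$ on this path. In particular,
\begin{align}\label{eq:mean}
 \E[a(0,x)]\leq L\|x\|_1,\qquad L:=\log(2d)+\E[\omega(0)].
\end{align}

\subsection{Main results}
We use the two moment conditions of \cite{Kub16}:
\begin{enumerate}
 \item[\bf (A1)] $\E[e^{\gamma\omega(0)}]<\infty$ for some $\gamma>0$.
 \item[\bf (A2)] $\E[\omega(0)^2]<\infty$.
\end{enumerate}

\begin{thm}\label{thm:upper}
Under {\rm (A1)} there is $c_1>0$ such that, for every $x\in\Z^d\setminus\{0\}$ and $t\geq0$,
\begin{align*}
 \P\bigl(a(0,x)-\E[a(0,x)]\geq t\|x\|_1^{1/2}\bigr)
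 \leq \exp\bigl\{-c_1\min\bigl(t^2,\,t\|x\|_1^{1/2}\bigr)\bigr\}.
\end{align*}
In particular, this probability is at most $e^{c_1}e^{-c_1t}$.
\end{thm}

\begin{thm}\label{thm:lower}
Under {\rm (A2)} there is $c_2>0$ such that, for every $x\in\Z^d\setminus\{0\}$ and $t\geq0$,
\begin{align*}
 \P\bigl(a(0,x)-\E[a(0,x)]\leq -t\|x\|_1^{1/2}\bigr)\leq e^{-c_2t^2}.
\end{align*}
\end{thm}

The last assertion of Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} are the two main theorems of
Kubota~\cite{Kub16}. They are proved there for $d\geq2$ and large $x$, with the additional hypothesis,
called (A3), that $\omega(0)$ is bounded away from zero when $d=2$.
Our aim is a simpler proof. It also addresses the two problems posed in \cite[Section~1.2]{Kub16}:
(A3) is not needed, and under (A1) the upper tail has a Gaussian bound for $t\leq\|x\|_1^{1/2}$.

\begin{rem}
Under (A1) alone, a Gaussian bound on the upper tail cannot hold for all $t$.
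Indeed, $a(0,x)\geq\omega(0)$. If $\omega(0)$ is exponential with mean one, then by \eqref{eq:mean} the
probability in Theorem~\ref{thm:upper} is at least $\exp\{-(1+L)t\|x\|_1^{1/2}\}$ for $t\geq\|x\|_1^{1/2}$.
\end{rem}

The idea is as follows. If one reveals the potential site by site in order to bound
$\log\E[e^{\lambda a(0,x)}]$, each site produces an error of order $\lambda^2$ times its influence on the cost.
The usual difficulty is to control the sum of these errors.
We instead multiply the potential at all unrevealed sites by $\theta=1+C\lambda$.
Revealing a site now also removes its factor $\theta$, and for a suitable $C$ the resulting drift cancels the
error at that same site. What remains is the mean cost in the potential $\theta\omega$,
and Jensen's inequality compares this with $\theta\,\E[a(0,x)]$.

\subsection{Earlier literature}
In first passage percolation, Kesten~\cite{Kes93} obtained exponential concentration from the martingale
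that reveals one weight at a time, and Talagrand~\cite{Tal95} obtained Gaussian bounds.
Proofs by the entropy method were given by Damron--Hanson--Sosoe~\cite[Appendix~A]{DHS14} and,
for the lower tail under low moments, by Damron--Kubota~\cite{DK16}.

For the walk in a random potential, Zerner~\cite{Zer98} proved a rank-one perturbation estimate and a linear
variance bound, the latter with a positivity assumption when $d=2$.
Sznitman~\cite{Szn96} proved concentration for Brownian motion in a Poissonian potential.
For potentials bounded away from zero and infinity, Ioffe--Velenik~\cite{IV12} and Sodin~\cite{Sod14}
derived Gaussian bounds from Talagrand's inequality.

The proof in \cite{Kub16} for unbounded potentials treats the two tails separately.
For the upper tail it uses a large deviation estimate, restriction to a box, truncation of the potential and
Kesten's martingale inequality. For the lower tail it uses the entropy method.
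Both parts need lattice animals and estimates on the range of the weighted walk.
None of these is used below. Apart from standard inequalities, we need only the Markov property,
the gambler's ruin formula and martingale convergence.

Several of our ingredients have precedents. The site-by-site filtration is as in \cite{Kes93}.
Lemma~\ref{lem:site} is a variant of the rank-one estimate \cite[Lemma~12]{Zer98}.
For Bernoulli potentials, Kubota~\cite[Sections~2 and~3]{Kub22} proves closely related one-site bounds,
and he too handles recurrence by sending the walk to a site of positive potential before it returns.
He also gave a perturbation formula for the planar walk in \cite{Kub16b}. We have not seen the full text of
that paper, and therefore claim no priority for the removal of (A3).
Comparing moments at the price of a rescaling, one coordinate at a time, is the principle of the
hypercontraction method; see Kwapie\'n--Szulga~\cite{KS91}.
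The bound that we reach has the form familiar for self-bounding functions \cite[Chapter~6]{BLM13}.
Our contribution is the rescaled supermartingale for the travel cost in Proposition~\ref{prop:main}.
No result of the papers just cited is used in the proofs.

\subsection{Organization of the paper}
Section~\ref{sect:site} contains two lemmata about a single site.
Section~\ref{sect:conc} applies them to each site in turn and deduces both theorems.

From now on $x\neq0$ is fixed and $a(\omega):=a(0,x,\omega)$.
We write $e_1$ for the first coordinate vector and $\one_y$ for the indicator function of the site $y$.
No constant depends on $x$.

\section{Estimates at a single site}\label{sect:site}

The first lemma is deterministic. It bounds the effect of one site from above and from below in terms of the
same number $b$, the weighted probability that the site is visited exactly once.

\begin{lem}\label{lem:site}
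Let $y\in\Z^d$, and let $z=y+2ju$ with $u\in\{e_1,-e_1\}$ and an integer $j\geq1$.
Suppose that $\sigma\in\Omega$ satisfies $\sigma(y)=0$ and $\sigma(z)\geq\kappa>0$. Put
\begin{align*}
 f(s):=a(\sigma+s\one_y)-a(\sigma),\qquad b:=Q(\ell=1),
\end{align*}
where $\ell:=\#\{0\leq k<H(x);\,S_k=y\}$ and $Q$ is the probability measure with
$dQ/dP^0=W_\sigma/E^0[W_\sigma]$. Then, for $0\leq s\leq s'$,
\begin{align}\label{eq:site}
 0\leq f(s)\leq\Bigl(\frac{4dj}{1-e^{-\kappa}}\Bigr)^2bs,\qquad
 f(s')-f(s)\geq b\,(e^{-s}-e^{-s'}).
\end{align}
\end{lem}

\begin{proof}
We have $f(s)=-\log E_Q[e^{-s\ell}]\geq0$. The logarithm has slope at least one on $(0,1]$, so
\begin{align*}
 f(s')-f(s)\geq E_Q[e^{-s\ell}-e^{-s'\ell}]\geq b\,(e^{-s}-e^{-s'}).
\end{align*}
Jensen's inequality gives $f(s)\leq sE_Q[\ell]$, and it remains to bound $E_Q[\ell]$.
We may assume $y\neq x$, since otherwise $\ell=0$.
Let $H^+:=\inf\{k\geq1;\,S_k=y\}$. Cutting the path at its visits to $y$ shows that
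$Q(\ell=m)=br^{m-1}$ for $m\geq1$, where
\begin{align*}
 r:=E^y\Biggl[\exp\Biggl\{-\sum_{k=0}^{H^+-1}\sigma(S_k)\Biggr\}\one_{\{H^+<H(x)\}}\Biggr]
\end{align*}
is the weight of one loop. The integrand is at most $1$, and it is at most $e^{-\kappa}$ on
$\{H(z)\leq H^+\}$, an event that includes the case where both times are infinite. Hence
\begin{align*}
 1-r\geq(1-e^{-\kappa})\,P^y(H(z)\leq H^+)\geq(1-e^{-\kappa})\cdot\frac1{2d}\cdot\frac1j\cdot\frac12.
\end{align*}
To see the last inequality, note that the first step goes to $y+u$ with probability $1/(2d)$.
By gambler's ruin, the coordinate $(S_k-y)\cdot u$ then reaches $j$ before $0$ with probability $1/j$.
At that time the walk is on the hyperplane whose reflection exchanges $y$ and $z$, and from there
$H(z)\leq H(y)$ has probability at least $1/2$ by symmetry.
Since $E_Q[\ell]=\sum_{m\geq1}mbr^{m-1}=b/(1-r)^2$, the lemma follows.
\end{proof}

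The second lemma shows that, for a function obeying bounds of this kind, a small rescaling of the argument pays
for the fluctuations. Let $X$ have the law of $\omega(0)$.
Given $K>0$ and $\delta\geq0$ with $\E[X^2e^{\delta X}]<\infty$, define
\begin{align}\label{eq:const}
 C:=\frac{K^2\,\E[X^2e^{\delta X}]}{2\,\E[Xe^{-2X}]}\in(0,\infty),\qquad
 \lambda_0:=\min\Bigl\{\frac1{2C},\frac{\delta}{K}\Bigr\}.
\end{align}

\begin{lem}\label{lem:one}
Let $\beta\in[0,1]$, and let the function $F$ satisfy, for $0\leq s\leq s'$,
\begin{align}\label{eq:F}
 0\leq F(s)\leq K\sqrt{\beta}\,s,\qquad F(s')-F(s)\geq\beta\,(e^{-s}-e^{-s'}).
\end{align}
If $-1/(2C)\leq\lambda\leq\lambda_0$ and $\theta:=1+C\lambda$, then
$\E[e^{\lambda F(X)}]\leq e^{\lambda\E[F(\theta X)]}$.
\end{lem}

\begin{proof}
The numbers $\theta-1$ and $\lambda$ have the same sign, and $\theta\in[1/2,3/2]$.
The second bound in \eqref{eq:F} and the mean value theorem therefore give
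\begin{align*}
 \lambda\bigl(F(\theta X)-F(X)\bigr)\geq|\lambda|\,\beta\,|e^{-X}-e^{-\theta X}|
 \geq C\lambda^2\beta Xe^{-2X}.
\end{align*}
The first bound gives $\lambda F(X)\leq\delta X$ and $F(X)^2\leq K^2\beta X^2$.
Since $e^v\leq1+v+\frac12v^2e^{\max(v,0)}$ for real $v$, we obtain
\begin{align*}
 \E[e^{\lambda F(X)}]
 &\leq1+\lambda\E[F(X)]+\tfrac12\lambda^2K^2\beta\,\E[X^2e^{\delta X}]\\
 &=1+\lambda\E[F(X)]+C\lambda^2\beta\,\E[Xe^{-2X}]\\
 &\leq1+\lambda\E[F(\theta X)]\leq e^{\lambda\E[F(\theta X)]}.\qedhere
\end{align*}
\end{proof}

\section{The concentration for both tails}\label{sect:conc}

\subsection{Comparison with a rescaled potential}
Choose $\kappa>0$ with $p:=\P(\omega(0)\geq2\kappa)>0$.
Let $J$ be geometric on $\{1,2,\dots\}$ with success probability $p$, and set
\begin{align}\label{eq:K}
 K:=\Bigl(\frac{4d}{1-e^{-\kappa}}\Bigr)^2\,\E[J^4]^{1/2}<\infty.
\end{align}

\begin{prop}\label{prop:main}
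Let $\delta\geq0$ satisfy $\E[\omega(0)^2e^{\delta\omega(0)}]<\infty$, and define $C$ and $\lambda_0$ by
\eqref{eq:const} and \eqref{eq:K}. If $-1/(2C)\leq\lambda\leq\lambda_0$ and $\theta:=1+C\lambda$, then
\begin{align}\label{eq:main}
 \log\E[e^{\lambda a(\omega)}]\leq\lambda\,\E[a(\theta\omega)]\leq(\lambda+C\lambda^2)\,\E[a(\omega)].
\end{align}
\end{prop}

\begin{proof}
Since $W_{\theta\omega}=W_\omega^\theta$, Jensen's inequality gives $a(\theta\omega)\leq\theta a(\omega)$
if $\theta\geq1$, and the reverse inequality if $\theta\leq1$.
In both cases $\lambda a(\theta\omega)\leq\lambda\theta a(\omega)$, which proves the second inequality
in \eqref{eq:main}.

For the first, list the sites of $\Z^d$ as $y_1,y_2,\dots$ in order of nondecreasing $\ell^1$-norm.
For $k\geq0$ let $\F_k$ be generated by $\omega(y_1),\dots,\omega(y_k)$, and define
\begin{align*}
 \omega_k(y_i):=\begin{cases}\omega(y_i),&i\leq k,\\ \theta\,\omega(y_i),&i>k,\end{cases}
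 \qquad M_k:=\E[a(\omega_k)\mid\F_k].
\end{align*}
All these costs are integrable by the shortest path bound, and $M_0=\E[a(\theta\omega)]$.
We claim that $(e^{\lambda M_k})_{k\geq0}$ is a supermartingale.

Fix $k\geq1$ and the values $\omega(y_1),\dots,\omega(y_{k-1})$.
Put $y:=y_k$, and let $\E'$ denote integration over $(\omega(y_i))_{i>k}$.
Let $\sigma$ be $\omega_k$ with its value at $y$ replaced by $0$. Then $\sigma$ does not depend on $\omega(y)$, and
\begin{align}\label{eq:split}
 \omega_k=\sigma+\omega(y)\one_y,\qquad \omega_{k-1}=\sigma+\theta\,\omega(y)\one_y.
\end{align}
Choose $u\in\{e_1,-e_1\}$ with $y\cdot u\geq0$.
The sites $y+2ju$, $j\geq1$, have larger norm than $y$, so they come later in the list.
Thus, under $\E'$,
\begin{align*}
 J':=\min\{j\geq1;\,\omega(y+2ju)\geq2\kappa\}
\end{align*}
has the law of $J$. Moreover $\sigma(y+2J'u)\geq\kappa$, because $\theta\geq1/2$.
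Apply Lemma~\ref{lem:site} with $j=J'$, and put $F(s):=\E'[f(s)]$ and $\beta:=\E'[b]\in[0,1]$.
By the Cauchy--Schwarz inequality and $b^2\leq b$,
\begin{align*}
 0\leq F(s)\leq\Bigl(\frac{4d}{1-e^{-\kappa}}\Bigr)^2\,\E'[(J')^2b]\,s\leq K\sqrt\beta\,s.
\end{align*}
This is the first bound in \eqref{eq:F}. The second follows by averaging the second bound in \eqref{eq:site}.
By \eqref{eq:split},
\begin{align*}
 M_k=\E'[a(\sigma)]+F(\omega(y)),\qquad M_{k-1}=\E'[a(\sigma)]+\E[F(\theta X)],
\end{align*}
where the last expectation is over $X$ only.
Lemma~\ref{lem:one} now gives $\E[e^{\lambda M_k}\mid\F_{k-1}]\leq e^{\lambda M_{k-1}}$, as claimed.

Finally, $\lambda a(\omega)\leq\lambda a(\omega_k)$, because $a$ is nondecreasing and $\theta-1$ has the sign
of $\lambda$. Hence
\begin{align*}
 \E\bigl[e^{\lambda\E[a(\omega)\mid\F_k]}\bigr]\leq\E[e^{\lambda M_k}]\leq e^{\lambda M_0}.
\end{align*}
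As $k\to\infty$, $\E[a(\omega)\mid\F_k]$ converges almost surely to $a(\omega)$,
and Fatou's lemma yields the first inequality in \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and \ref{thm:lower}}
Put $n:=\|x\|_1$ and $Z:=a(0,x)-\E[a(0,x)]$.
For $\delta$ as in Proposition~\ref{prop:main}, the bounds \eqref{eq:main} and \eqref{eq:mean} give
\begin{align}\label{eq:mgf}
 \E[e^{\lambda Z}]\leq e^{CLn\lambda^2},\qquad -\frac1{2C}\leq\lambda\leq\lambda_0.
\end{align}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
By (A1) we may take $\delta=\gamma/2$, and then $\lambda_0>0$.
Markov's inequality and \eqref{eq:mgf} with $\lambda:=\min\{t/(2CL\sqrt n),\lambda_0\}$ give
\begin{align*}
 \P(Z\geq t\sqrt n)\leq e^{-\lambda t\sqrt n+CLn\lambda^2}\leq e^{-\lambda t\sqrt n/2}.
\end{align*}
This proves the first assertion with $c_1:=\min\{1/(4CL),\lambda_0/2\}$.
The second follows from $\min(t^2,t\sqrt n)\geq t-1$.
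\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
By (A2) we may take $\delta=0$. Since $Z\geq-Ln$, the event in question is empty when $t>L\sqrt n$.
Otherwise $\lambda:=-t/(2CL\sqrt n)$ lies in $[-1/(2C),0]$, and Markov's inequality and \eqref{eq:mgf} give
\begin{align*}
 \P(Z\leq-t\sqrt n)\leq e^{\lambda t\sqrt n+CLn\lambda^2}=e^{-t^2/(4CL)}.
\end{align*}
The theorem holds with $c_2:=1/(4CL)$.
\end{proof}

\end{document}
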